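# The Rich, the Simple and the Noisy: On the Implicit Bias of Adam with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasudeva, Lee, Sharan and Soltanolkotabi introduced a Gaussian classification task on which two-layer ReLU networks learn a linear boundary under gradient descent (GD) and a nonlinear one under Adam. On this task, their analysis of Adam covers signGD in two dimensions, with small initialization and a narrow range of signal-to-noise ratios. We determine the limit of every neuron for Adam itself, for all momentum parameters with $\beta_1^2<\beta_2$, every signal-to-noise ratio, every initialization and every dimension. The result also covers AdamW with decaying steps. We find the exact condition on the cluster means under which GD is linear at every noise level, and we characterize when Adam's predictor is the more accurate one in two dimensions. These results correct two statements of the earlier work. In higher dimensions, Adam generically gives pure noise the same weight as signal, which reverses its advantage. The limits are derived for the population correlation loss. We prove that they are stable under finite sampling, a positive stability constant, and logistic loss at small output scale.

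## 1 Introduction

Adam [2] is a standard optimizer for neural networks, and it often reaches different solutions from GD. This preference among solutions is called its *implicit bias*. Most results describe the bias through margins. On separable data, GD favors the $\ell_2$ margin [3, 4], while signGD and Adam with suitably decaying steps favor the $\ell_\infty$ margin [5, 6, 7]. For networks, these results give stationarity conditions and do not identify the learned features. Moreover, Adam with momentum can behave quite differently from signGD [8].

Vasudeva et al. [1] identified the features in a mixture of three Gaussians. In their setting, signGD aligns the neurons with $(1,1)$, $(1,-1)$ and $(-1,0)$, which gives a nonlinear boundary. They treat momentum only for clusters of zero variance, with $\beta_1=\beta_2\approx1$. This leaves the following question.

> *Which features does Adam, with its usual momentum, learn on Gaussian data, and when are they better than those learned by GD?*

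Our contributions are the following.

- **The limit of Adam (Theorem 2).** We prove convergence of each neuron, with no assumption on the trajectory. Table 1 compares the hypotheses with those of [1].
- **A threshold for simplicity bias (Theorem 1).** GD aligns all neurons with the first axis at every noise level exactly when the two positive cluster means have nonnegative inner product.
- **When richer features help (Theorems 3 and 4).** In two dimensions, Adam's predictor beats the linear one exactly when a geometric condition holds and the signal-to-noise ratio exceeds a threshold. With many noise coordinates, it is asymptotically no better than guessing.
- **Stability (Theorem 5).** The separation between GD and Adam persists with finite samples and with logistic loss at small output scale. With weight decay, it persists for all time.

| | Theorem 2 of [1] | Theorem 2 below |
|---|---|---|
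| Momentum | $\beta_1=\beta_2=0$ | also all $\beta_1^2<\beta_2<1$ |
| Signal-to-noise ratio | $0.8\le\mu/\sigma\le1.5$ | any |
| Clusters | isotropic, $\omega\ge2$ | anisotropic, $\kappa\omega^2>1$ |
| Dimension | $2$ | any (noise coordinates need $\kappa\ge1$) |
| Initialization | norm below $\eta/2$ | any |
| Steps | constant | general schedules, optional weight decay |

*Table 1: Hypotheses on Gaussian data. The notation is defined in Section 2.*

## 2 Setup

The network is $f(W;x)=\sum_{k=1}^m a_k(w_k^\top x)_+$, with $x\in\mathbb R^d$, $d\ge2$, and fixed $a_k\in\{\pm1\}$. We call a neuron positive or negative according to $a_k$, and usually omit the index $k$. The ReLU derivative at $0$ is taken to be $1$. An example incurs loss $\ell_\zeta(-yf(W;x))$, where

$$\ell_0(z)=z,\qquad \ell_\zeta(z)=\tfrac2\zeta\log(1+e^{\zeta z})\quad(\zeta>0).$$

Thus $\ell_0$ is the correlation loss. Up to a constant factor, $\ell_\zeta$ is the logistic loss of the network with outer weights $\pm\zeta$.

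Let $g_t$ be the *negative* gradient of the risk with respect to a neuron. With all operations entrywise, set

$$\hat m_t=\frac{\sum_{i=0}^t\beta_1^ig_{t-i}}{\sum_{i=0}^t\beta_1^i},\qquad \hat v_t=\frac{\sum_{i=0}^t\beta_2^ig_{t-i}^2}{\sum_{i=0}^t\beta_2^i}.$$

Both algorithms update $w_{t+1}=(1-\lambda\eta_t)w_t+\eta_tU_t$, with weight decay $\lambda\ge0$.

**Gradient Descent.** Here $U_t=\hat m_t$ with $\beta_1\in[0,1)$. Plain GD is the case $\beta_1=0$.

**Adam.** Here $U_t=\hat m_t/\sqrt{\hat v_t+\epsilon}$, with $0/0=0$. We assume $\beta_1,\beta_2\in[0,1)$ and either $\beta_1^2<\beta_2$ or $\beta_1=\beta_2=0$. The first case includes the default $(0.9,0.999)$, and the second is signGD. Taking $\lambda>0$ gives AdamW [9].

**Dataset.** We use the distribution of [1]. The label $y$ is uniform on $\{\pm1\}$. The positive class is an equal mixture of two Gaussians with means $\boldsymbol\mu_\pm=\mu_1e_1\pm\mu_2e_2$. The negative class is a Gaussian with mean $\boldsymbol\mu_0=-\mu_3e_1$. All three have covariance $\Sigma=\operatorname{diag}(\sigma_x^2,\sigma_y^2,\sigma_z^2,\dots,\sigma_z^2)\succ0$.

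**Assumption 1 (Realizability).** Let $\kappa=\sigma_x^2/\sigma_y^2$. For some $\mu,\omega>0$ with $\kappa\omega^2>1$,

$$\mu_1=\tfrac\mu2\left(\kappa\omega-\tfrac1\omega\right),\qquad\mu_2=\mu,\qquad\mu_3=\tfrac\mu2\left(\kappa\omega+\tfrac1\omega\right).$$

This parametrization, from [1], makes the Bayes boundary pass through the origin. The standardized means $p=\mu_1/\sigma_x$, $q=\mu_2/\sigma_y$ and $r=\mu_3/\sigma_x$ are positive and satisfy $p^2+q^2=r^2$.

**Assumption 2 (Step sizes).** Put $S_0=0$ and $S_{t+1}=(1-\lambda\eta_t)S_t+\eta_t$. We require

$$\eta_t>0,\qquad\lambda\eta_t<1,\qquad\sum_t\eta_t=\infty,\qquad\tau_t:=\eta_t/S_{t+1}\to0.$$

For $\lambda=0$, this allows every bounded schedule with divergent sum, including any constant step. For $\lambda>0$, the last condition amounts to $\eta_t\to0$, and $S_t$ increases to $1/\lambda$. Both assumptions hold throughout. We write $w_\infty=\lim_t w_t/S_t$ when the limit exists.

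## 3 Theoretical Results

### 3.1 Gaussian Data

In this subsection we take the population risk, the correlation loss and $\epsilon=0$, as in [1]. The neurons then evolve separately, with

$$g_t=a\nabla F(w_t),\qquad F(w)=\mathbb E[y(w^\top x)_+].$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $w\ne0$, put $N=\|\Sigma^{1/2}w\|$, $u=\Sigma^{1/2}w/N$ and $(A,B,C)=(pu_1,qu_2,ru_1)$. Define

$$\begin{aligned}P&=\Phi(A+B)+\Phi(A-B),& I&=\int_{-1}^1\phi(A+sB)\,ds,\\ D&=\phi(A+B)+\phi(A-B)-2\phi(C),& Q&=2r\Phi(-C)+u_1D.\end{aligned}$$

**Proposition 1 (Population Gradient).** *For $w\neq0$, we have $\partial_1F=\frac{\sigma_x}4(pP+Q)$ and $\partial_jF=h_j(w)w_j$ for $j\ge2$, where*

$$h_2=\frac{\sigma_y^2}{4N}(q^2I+D),\qquad h_j=\frac{\sigma_z^2}{4N}D\quad(j\ge3).$$

*Moreover:*

*(i) $Q>0$, and hence $\partial_1F>0$.*

*(ii) $h_2>0$.*

*(iii) For $j\ge3$, $h_j>0$ whenever $w_1\ne0$ and $\sigma_y|w_2|\le\sigma_x|w_1|$.*

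The isotropic formula appears in [1]. The new point is that the three sign statements hold at every signal-to-noise ratio. All proofs are in Appendix A. We begin with GD.

**Theorem 1 (Informal).** *Let $\sigma_x\ge\max(\sigma_y,\sigma_z)$. If $\mu_1\ge\mu_2$, then under GD every neuron converges in direction to $ae_1$, for every dimension, initialization and noise level. If $\mu_1<\mu_2$ and the noise is small, this fails on an open set of initializations.*

For isotropic data, the threshold is $\omega=1+\sqrt2$. The full version also gives convergence for $\omega\ge2$ and $\mu/\sigma\le3$. This includes every distribution covered by the signGD theorem of [1].

Theorem 1 of [1] asserts convergence of gradient flow for all $\omega\ge2$ and $\mu/\sigma\ge0.8$. Our converse shows that this is false for $2\le\omega<1+\sqrt2$ and large $\mu/\sigma$. The proof there bounds an intermediate value $\phi(c)$ in the wrong direction.

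For Adam we need one more definition. A schedule is *jittered* if $\eta_t=\xi_t\bar\eta_t$, where:

- $\bar\eta_t$ is deterministic, bounded and satisfies Assumption 2, and $1/\bar\eta_t$ grows at most polynomially;
- the $\xi_t$ are i.i.d. uniform on $[1-\iota,1]$ and independent of the initialization, for an arbitrarily small $\iota\in(0,1)$.

Jitter is used only in the last sentence of our main theorem.

**Theorem 2.** *For every $d\ge2$ and every initialization $w_0$, Adam satisfies the following, with $\operatorname{sign}0=0$.*

*(a) If $a=-1$, then $w_t/S_t\to-e_1$.*

*(b) If $a=1$, then $(w_{t,1},w_{t,2})/S_t\to(1,\operatorname{sign}w_{0,2})$.*

*(c) If $a=1$ and $\kappa\ge1$, then for each $j\ge3$, $w_{t,j}/S_t$ converges to $-1$, $0$ or $1$. If also $w_0$ has a density, and either $\beta_1=\beta_2=0$ or the schedule is jittered, then almost surely $w_\infty\in\{\pm1\}^d$.*

In particular, AdamW converges to $w_\infty/\lambda$ when $d=2$ or $\kappa\ge1$. This addresses the question about weight decay raised in [1].

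The proof starts from Proposition 1(i), which forces $|w_{t,1}|$ to grow like $S_t$. The direction of the neuron therefore changes slowly, even with a constant step, and the moment estimates catch up with the gradient. A coordinate whose gradient is close to zero needs a separate argument. For such a coordinate, we compare $\hat v_t$ with $g_t^2$ in relative terms.

We next compare test errors. Draw the $a_k$ uniformly and the $w_{k,0}$ from a centered isotropic Gaussian, all independently. For $d>2$, assume the hypotheses of Theorem 2(c), including its last sentence. As $t\to\infty$ and then $m\to\infty$, the normalized Adam network $f(W_t;x)/(mS_t)$ tends to

$$f_\infty(x)=\tfrac12\,\mathbb E_s\Big(x_1+\sum_{j\ge2}s_jx_j\Big)_+-\tfrac12(-x_1)_+,\tag{1}$$

where the $s_j$ are independent uniform signs. Let $R_{\rm Adam}$ be its classification error. For $d=2$, its sign is that of $3x_1+|x_2|$. When its neurons align with the first axis, GD gives $\operatorname{sign}(x_1)$, whose error in every dimension is

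$$R_{\rm lin}=\tfrac12\big(\Phi(-p)+\Phi(-r)\big)<\tfrac12.$$

**Theorem 3.** *Let $d=2$, and evaluate both predictors on any distribution satisfying Assumption 1.*

*(a) If $\mu_1\ge3\kappa\mu_2$, then $R_{\rm Adam}>R_{\rm lin}$ at every noise level.*

*(b) If $\mu_1<3\kappa\mu_2$, there is $r_*=r_*(\omega,\kappa)\in(0,\infty)$ such that $R_{\rm lin}-R_{\rm Adam}$ has the sign of $r-r_*$. Moreover, with $\alpha=\arctan\frac qp$, $\gamma=\arctan\frac1{3\sqrt\kappa}$ and $\psi=\max(\gamma,\alpha-\gamma)<\alpha$,*

$$R_{\rm Adam}\le3\exp\left(-\tfrac{r^2}2(\cos^2\psi-\cos^2\alpha)\right)R_{\rm lin}.$$

For isotropic data, case (b) is $\omega<3+\sqrt{10}$. So for $1+\sqrt2\le\omega<3+\sqrt{10}$ and $r>r_*$, Adam beats GD on the training distribution, by a factor that grows exponentially in $r^2$. The theorems of [1] do not give an in-distribution comparison. Their signGD theorem needs $\mu/\sigma\le1.5$, while their test-error theorem needs $\mu/\sigma\ge1.6$ for isotropic data. Case (a) also shows that the latter theorem fails for $\kappa=1$ and $3+\sqrt{10}\le\omega\le12$.

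The noise coordinates can reverse the comparison.

**Theorem 4.** *For $d\ge5$, the predictor (1) satisfies*

$$R_{\rm Adam}\ge\frac12-\frac{9(\mu_3^2+\sigma_x^2)}{(d-4)\sigma_z^2}.$$

*If instead $d\sigma_z^2\to0$ with the other parameters fixed, then $R_{\rm Adam}$ tends to its value for $d=2$.*

### 3.2 Finite Samples and Logistic Loss

Call a run of Adam *generic* if each initial neuron has a density and one of the following holds:

- $d=2$;
- $\kappa\ge1$ and $\beta_1=\beta_2=0$;
- $\kappa\ge1$ and the schedule is jittered.

**Theorem 5 (Informal).** *Consider GD in the convergent regime of Theorem 1, or a generic run of Adam. With enough samples and small enough $\epsilon\ge0$, every $w_{k,t}/S_t$ enters a prescribed neighborhood of $w_{k,\infty}$ and stays there while $\zeta(1+S_t)$ is small.*

For the correlation loss, the conclusion holds for all time. With weight decay, $S_t\le1/\lambda$, so it also holds for all time for the logistic loss with small $\zeta$. For the logistic loss without weight decay, it describes a phase whose length tends to infinity as $\zeta\to0$.

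## 4 Related Work

**Simplicity Bias of GD.** Shah et al. [10] showed that networks can rely on simple features at the expense of robustness. The use of a correlation objective to describe training at small output scale goes back to Maennel et al. [11], and Theorem 5 uses the same reduction. GD can average cluster features [12] or specialize neurons to clusters [13]. Theorem 1 locates a boundary between these behaviors in the model of [1].

**Implicit Bias of Adam.** An $\ell_\infty$-margin bias is known for Adam on linear models [5] and for signGD on homogeneous networks [6]. Gronich and Vardi [7] prove it for continuous-time Adam on smooth homogeneous networks with decaying steps, assuming directional convergence to a positive margin. They later show that the bias depends on the schedule [8]. These results concern interpolating networks, so they do not apply to overlapping Gaussian populations. The idea that the moment estimates track a slowly varying gradient is used in [5, 7], and Lemma 1 is a version of it. Xie and Li [14] characterize the limits of AdamW assuming that it converges. In our model, convergence is proved.

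**Adam versus GD.** The closest work is [1], from which we take the model, the isotropic gradient formula and the two-dimensional limiting directions. Wilson et al. [15] and Zou et al. [16] construct problems on which adaptive methods fit noise in a finite training set. The reversal in Theorem 4 occurs with infinite data, on coordinates that are independent of the label.

## 5 Conclusion

On Gaussian data, Adam with momentum learns the nonlinear features that were previously established for signGD, at every signal-to-noise ratio. The normalization that amplifies the second signal coordinate also amplifies the noise coordinates. Whether this improves on GD depends on the cluster geometry, the signal-to-noise ratio and the total noise variance $d\sigma_z^2$. A natural next step is to study the logistic loss at large output scale.

# Appendix

## A Omitted Proofs

We first fix two conventions. Lemmas 1–3, which rely only on Proposition 1, are stated and proved in Appendix A.3.

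**Removing weight decay.** We use the rescaling idea of Li and Arora [17]. Let $\Pi_t=\prod_{s<t}(1-\lambda\eta_s)$. Since $\nabla F$ is invariant under positive scaling, $w_t/\Pi_t$ follows the same algorithm with no weight decay and with steps $\eta_t/\Pi_{t+1}$. The partial sums of these steps are $S_t/\Pi_t\to\infty$. Both $\tau_t$ and $\theta_t:=w_t/S_t$ are unchanged. We therefore take $\lambda=0$ unless stated otherwise. For $t\ge1$,

$$\theta_{t+1}=(1-\tau_t)\theta_t+\tau_tU_t.\tag{2}$$

Also $\sum_t\tau_t=\infty$, because $\prod_{s=1}^t(1-\tau_s)=S_1/S_{t+1}\to0$.

**Perturbed runs.** Fix $w_0$ and the schedule. A *$\delta$-run* uses any $\epsilon\in[0,\delta]$ and any vectors $g_t$ with $\|g_t-a\nabla F(w_t)\|_\infty\le\delta$. The *exact run* has $\delta=0$.

A statement holds *eventually* if there are $T$ and $\delta>0$ such that it holds for all $t\ge T$ in every $\delta$-run. We say $X_t\to X$ *stably* if, for each $\rho>0$, eventually $\|X_t-X\|_\infty\le\rho$. Stable convergence implies convergence in the exact run.

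### A.1 Gaussian Data

**Proof of Proposition 1.** If $X$ is Gaussian with mean $b$ and identity covariance, and $\|u\|=1$, then

$$\mathbb E\big[X\mathbf 1[u^\top X\ge0]\big]=\Phi(u^\top b)\,b+\phi(u^\top b)\,u.$$

Applying this to the three whitened clusters gives

$$4\nabla F=\Phi(A+B)\boldsymbol\mu_++\Phi(A-B)\boldsymbol\mu_--2\Phi(-C)\boldsymbol\mu_0+D\,\Sigma^{1/2}u.\tag{3}$$

The stated formulas follow from $\Phi(A+B)-\Phi(A-B)=BI$. At the origin, our ReLU convention gives $\nabla F(0)=\frac{\mu_1+\mu_3}2e_1$.

*(iii)* Since $r^2=p^2+q^2$,

$$D=2\phi(C)\left(e^{q^2(u_1^2-u_2^2)/2}\cosh(AB)-1\right).\tag{4}$$

If $|u_2|<|u_1|$, the exponential exceeds $1$. If $|u_2|=|u_1|\ne0$, then $\cosh(AB)>1$.

*(ii)* We have $\phi(A+z)+\phi(A-z)\ge2\phi(A)e^{-z^2/2}$ and $\phi(C)\le\phi(A)$. Hence

$$q^2I+D\ge2\phi(A)\left(q^2\int_0^1e^{-s^2B^2/2}ds+e^{-B^2/2}-1\right)=2\phi(A)\int_0^1(q^2-sB^2)e^{-s^2B^2/2}ds.$$

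This is positive because $B^2\le q^2$.

*(i)* Suppose $u_1\le0$. Since $|\phi'|\le\frac14$, we have $D\le2(\phi(0)-\phi(C))\le r/2$. Also $2r\Phi(-C)\ge r$, so $Q\ge r/2$.

Suppose $u_1>0$. Only the case $D<0$ needs proof. By (4), we then have $u_1^2<\frac12$ and $-D\le2\phi(C)\min(1,r^2/2)$. The Mills ratio bound $\Phi(-C)>\phi(C)\,C/(1+C^2)$ gives

$$2r\Phi(-C)>2u_1\phi(C)\frac{r^2}{1+r^2/2}\ge2u_1\phi(C)\min(1,r^2/2)\ge-u_1D.\qquad\square$$

**Theorem 6 (Full version of Theorem 1).** *Consider GD with $\sigma_x\ge\max(\sigma_y,\sigma_z)$.*

*(a) Suppose that $\mu_1\ge\mu_2$, or that $2\mu_1^2\ge\mu_2^2$ and $\mu_2\le3\sigma_y$. Then for every $w_0$, $w_t/S_t$ converges stably to $a\nabla F(ae_1)$, which is a positive multiple of $ae_1$.*

*(b) Suppose $\mu_1<\mu_2$, and multiply $\Sigma$ by any sufficiently small positive factor. There is a closed convex cone, with nonempty interior and not containing $e_1$, that positive neurons started in its interior never leave. The same holds for gradient flow.*

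**Proof.** *(a)* We show that $\theta_{t,j}\to0$ stably for each $j\ge2$. For $a=-1$, this is Lemma 2. Let $a=1$, fix $\rho>0$, and put $\chi_t=|w_{t,j}|/w_{t,1}$.

Take $K$ and $\mathcal K$ from Lemma 1. By Lemma 3 and compactness, there is $b>0$ such that

$$|w_j|\left(h_j(w)-\partial_1F(w)/w_1\right)\le-2b\quad\text{on }\mathcal K\cap\{|w_j|\ge\rho w_1\}.$$

By Lemma 1(i), eventually $\chi_t$ is bounded and $|\chi_{t+1}-\chi_t|\le\rho$. Eventually, too, $\chi_t\ge\rho$ implies that $w_{t,j}$ and $w_{t+1,j}$ have the same sign. In that case Lemma 1(ii) gives

$$\chi_{t+1}-\chi_t=\frac{\tau_t}{\theta_{t+1,1}}\big(\operatorname{sign}(w_{t,j})U_{t,j}-\chi_tU_{t,1}\big)\le-\frac{b\tau_t}{K+1}.$$

Since $\sum\tau_t=\infty$, $\chi_t$ falls below $\rho$ by a time independent of the run. Afterwards it stays at most $2\rho$. Thus $\theta_{t,j}\to0$ stably.

For either sign of $a$, it follows that $\nabla F(\theta_t)\to\nabla F(ae_1)$ stably. Parts (ii) and (iii) of Lemma 1 finish the proof.

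*(b)* Here $\boldsymbol\mu_+^\top\boldsymbol\mu_-<0$ and $\boldsymbol\mu_+^\top\boldsymbol\mu_0<0$. Choose a narrow closed circular cone $\mathcal C$ around $\boldsymbol\mu_+$ whose nonzero elements satisfy

$$w^\top\boldsymbol\mu_+>0,\qquad w^\top\boldsymbol\mu_-<0,\qquad w^\top\boldsymbol\mu_0<0.$$

Then $e_1\notin\mathcal C$. As $\Sigma$ is scaled to zero, (3) shows that $\nabla F\to\boldsymbol\mu_+/4$ uniformly on $\mathcal C\setminus\{0\}$. So for small noise, $\nabla F$ maps $\mathcal C\setminus\{0\}$ into $\mathcal C$.

Until it leaves the interior, the neuron equals $w_0$ plus a nonnegative combination of such gradients, or an integral of them for gradient flow. Adding an element of $\mathcal C$ to an interior point gives an interior point, so the neuron never leaves. $\square$

**Proof of Theorem 2.** By Proposition 1(i) and Lemma 1, $\theta_{t,1}\to a$ stably. With Lemma 2, this proves (a), with stable convergence.

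Now consider the exact run with $a=1$. Fix $j\ge2$, write $z_t=w_{t,j}$, and omit $j$ from $g_t,\hat m_t,\hat v_t,U_t$. Then $g_t=c_tz_t$ with $c_t=h_j(w_t)$, which equals $h_j(\theta_t)/S_t$ for $t\ge1$. Also

$$\hat m_{t+1}=\pi_t\hat m_t+(1-\pi_t)g_{t+1},\qquad0\le\pi_t\le\beta_1.\tag{5}$$

*Step 1: escape from zero.* Suppose $\liminf_th_j(\theta_t)>0$, and let $T$ be such that $c_t>0$ for $t\ge T$. By Lemma 1(i) and uniform continuity of $h_j$ on $\mathcal K$, we have $c_{t+1}/c_t\to1$.

Suppose that at some time $t\ge T$,

$$z_t\hat m_t\ge0\quad\text{and}\quad(z_t,\hat m_t)\ne(0,0).\tag{6}$$

By symmetry, take both nonnegative. We claim that $z_t/S_t\to1$.

By (5) and induction, $z$ and $\hat m$ are positive at all later times, and $z$ increases. Fix $\varrho\in(\sqrt{\beta_2},1)$. For large $t$, we have $g_{t+1}\ge\varrho g_t>0$. Absorbing the finitely many earlier gradients into a constant $C_1$, we get

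$$|g_{t-i}|\le C_1\varrho^{-i}g_t\qquad(0\le i\le t)$$

for all large $t$. Therefore

$$\hat v_t\le\frac{C_1^2}{1-\beta_2/\varrho^2}\,g_t^2,\qquad\hat m_t\ge(1-\beta_1)g_t.$$

So $\liminf U_t>0$, and hence $\liminf z_t/S_t>0$. It follows that $g_t=h_j(\theta_t)z_t/S_t$ is bounded away from zero for large $t$. Lemma 1 now gives $U_t\to1$ and $z_t/S_t\to1$.

*Step 2: the second coordinate.* If $w_{0,2}=0$, this coordinate stays zero. Otherwise (6) holds at time $0$, because $h_2>0$. The induction in Step 1 keeps $z_t\ne0$, so $w_t\neq0$ and $c_t>0$ for all $t$. Since $h_2$ has a positive minimum on $\mathcal K$, Step 1 applies with $T=0$. This proves (b).

*Step 3: the noise coordinates.* Let $j\ge3$ and $\kappa\ge1$. By (b), all limit points of $\theta_t$ lie in the compact set $\mathcal K\cap\{w_1=1,\ |w_2|\le1\}$. On this set, $h_j>0$ by Proposition 1(iii). So Step 1 applies, and $z_t/S_t\to\pm1$ if (6) holds at any time $t\ge T$.

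Suppose it never does. If $z_t=\hat m_t=0$ at some time, the coordinate stays zero. Otherwise $z_t\hat m_t<0$ for all $t\ge T$, and by symmetry $z_T>0>\hat m_T$. If $\hat m_t<0$ and $z_{t+1}\le0$, then (5) gives $\hat m_{t+1}\le0$, which contradicts $z_{t+1}\hat m_{t+1}<0$. Hence

$$z_t>0>\hat m_t\quad\text{for all }t\ge T.\tag{7}$$

Then $z_t$ decreases, and $z_t/S_t\to0$. This proves the first assertion of (c).

*Step 4: a zero limit has probability zero.* For signGD, $z_t-z_0$ lies in a finite set determined by the schedule and $t$. Since $w_0$ has a density, almost surely $z_t\ne0$ for all $t$. Then $z_T\hat m_T=c_Tz_T^2>0$, so (6) holds.

Now let the schedule be jittered. We first show that (7) forces $z_{t+1}/z_t\to0$. By (5) and (7),

$$|\hat m_{t+1}|\le\beta_1|\hat m_t|,\qquad0<(1-\beta_1)g_{t+1}\le\beta_1|\hat m_t|.$$

So $g_t$ decays geometrically, and so does $\hat v_t$. The inequality $z_{t+1}>0$ says that $\eta_t|\hat m_t|<z_t\sqrt{\hat v_t}$. Hence

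$$0<\frac{z_{t+1}}{z_t}=\frac{g_{t+1}}{c_{t+1}z_t}\le\frac{\beta_1\sqrt{\hat v_t}}{(1-\beta_1)\,h_j(\theta_{t+1})\,\tau_t}\longrightarrow0,$$

because $1/\tau_t$ grows at most polynomially.

Return to the original variables, with weight decay. This multiplies the ratio by $1-\lambda\eta_t\in(0,1]$, so it still tends to zero. Whenever $z_t\ne0$,

$$z_{t+1}/z_t=1-\xi_tY_t,\qquad Y_t=\bar\eta_t(\lambda-U_t/z_t),$$

and $Y_t$ is determined by $w_0,\xi_0,\dots,\xi_{t-1}$. Since $z_0$ and the $\xi_t$ have densities, almost surely $z_t\ne0$ for all $t$.

Put $\rho=\iota/8$. For any real $Y$, the set $\{\xi\in[1-\iota,1]:|1-\xi Y|\le\rho\}$ is empty unless $Y\ge1-\rho$. Its length is therefore at most $2\rho/(1-\rho)<\iota/2$. So, given the past, $|z_{t+1}/z_t|\le\rho$ has probability at most $\frac12$. The probability that this holds for all large $t$ is zero. This excludes (7) and its mirror image. $\square$

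**Derivation of (1).** The function $F$ is even in each $w_j$ with $j\ge2$. Flipping the sign of $w_{0,j}$ therefore flips $w_{\infty,j}$ and changes nothing else. The initialization law is invariant under these flips. So, for almost every schedule, the signs $(w_{\infty,j})_{j\ge2}$ of a positive neuron are independent and uniform. Given the schedule, the neurons are i.i.d., and the law of large numbers gives (1).

With $Z=\sum_{j\ge2}s_jx_j$, symmetry gives $\mathbb E_s|x_1+Z|=\mathbb E_s\max(|x_1|,|Z|)$. Hence $f_\infty>0$ for $x_1>0$, and

$$4f_\infty(x)=\mathbb E_s\max(|x_1|,|Z|)-3|x_1|\qquad(x_1\le0).\tag{8}$$

For $d=2$, this has the sign of $3x_1+|x_2|$.

**Proof of Theorem 3.** The proof is a sign-counting argument of the kind used in total positivity [18]. Define $\alpha,\gamma\in(0,\pi/2)$ as in part (b). The condition $\mu_1<3\kappa\mu_2$ is equivalent to $\alpha>\gamma$.

In whitened coordinates, the means are $r(\cos\alpha,\pm\sin\alpha)$ and $(-r,0)$. The predictors disagree on the wedge

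$$\{\varrho(-\sin\vartheta,\cos\vartheta):\varrho>0,\ 0<\vartheta<\gamma\}$$

and its mirror image, where Adam predicts $+1$. Integrating in polar coordinates and substituting $s=r\varrho$ gives

$$R_{\rm lin}-R_{\rm Adam}=\frac{e^{-r^2/2}}{4\pi r^2}\int_0^\infty s\,e^{-s^2/(2r^2)}G(s)\,ds,\tag{9}$$

where

$$G(s)=\int_0^\gamma\left(e^{s\sin(\alpha-\vartheta)}+e^{-s\sin(\alpha+\vartheta)}-2e^{s\sin\vartheta}\right)d\vartheta=\int_{-\pi}^{\pi/2}J(\vartheta)e^{s\sin\vartheta}d\vartheta$$

and $J=\mathbf 1_{[\alpha-\gamma,\alpha]}+\mathbf 1_{[-\alpha-\gamma,-\alpha]}-2\cdot\mathbf 1_{[0,\gamma]}$.

We have $G(0)=0$ and $G'(0)=-2(1+\cos\alpha)(1-\cos\gamma)<0$. The product $J(\vartheta)\sin\vartheta$ is nonpositive for $\vartheta<\gamma$, strictly negative on $(0,\gamma)$, and nonnegative for $\vartheta>\gamma$.

*(a)* If $\alpha\le\gamma$, then $J$ vanishes beyond $\gamma$. So $G'<0$, and $G<0$ on $(0,\infty)$. Now apply (9).

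*(b)* Let $\alpha>\gamma$. The sign pattern gives

$$\frac d{ds}\left(e^{-s\sin\gamma}G'(s)\right)=\int_{-\pi}^{\pi/2} J(\vartheta)\sin\vartheta\,(\sin\vartheta-\sin\gamma)\,e^{s(\sin\vartheta-\sin\gamma)}d\vartheta>0.$$

So $G'$ changes sign at most once. Also $G(s)\to\infty$, because angles just below $\alpha$ dominate the integral. Hence, for some $s_0>0$, $G$ is negative on $(0,s_0)$ and positive on $(s_0,\infty)$.

The sign of (9) is that of

$$\Lambda(r)=\int_0^\infty s\,G(s)\,e^{(s_0^2-s^2)/(2r^2)}ds.$$

For each positive $s\ne s_0$, the integrand is strictly increasing in $r$. By monotone convergence, $\Lambda(r)\to-\infty$ as $r\to0$ and $\Lambda(r)\to\infty$ as $r\to\infty$. Since $\Lambda$ is continuous, it has a unique zero $r_*$. This zero depends only on $\alpha$ and $\gamma$, and hence only on $\omega$ and $\kappa$.

For the quantitative bound, each positive cluster can be misclassified only in a half-plane at distance $r\cos(\alpha-\gamma)$ from its mean. The negative cluster can be misclassified only in two half-planes at distance $r\cos\gamma$. Thus

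$$R_{\rm Adam}\le\tfrac32\Phi(-r\cos\psi),\qquad R_{\rm lin}\ge\tfrac12\Phi(-r\cos\alpha).$$

The bound follows because $\Phi(-z)/\phi(z)$ is decreasing. $\square$

**Proof of Theorem 4.** Let $x'=(x_3,\dots,x_d)$. Khinchin's inequality with the optimal constant [19] states that $\mathbb E_s|\sum_js_jb_j|\ge\|b\|/\sqrt2$ for every real vector $b$. By (8), $f_\infty(x)>0$ whenever $\|x'\|^2>18x_1^2$.

In the negative class, $x_1$ and $x'$ are independent, with

$$\mathbb Ex_1^2=\mu_3^2+\sigma_x^2,\qquad\mathbb E\|x'\|^{-2}=\frac1{(d-4)\sigma_z^2}.$$

By Markov's inequality, a negative example is classified correctly with probability at most $18(\mu_3^2+\sigma_x^2)/((d-4)\sigma_z^2)$. This class has probability $\frac12$, which gives the bound.

For the second claim, setting $x'=0$ changes (1) by at most $\|x'\|/2$. This tends to zero in probability when $d\sigma_z^2\to0$. The two-dimensional version of (1) is nonzero almost surely, so the errors converge. $\square$

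### A.2 Finite Samples and Logistic Loss

**Theorem 7 (Full version of Theorem 5).** *Fix the distribution, the network width and signs, and the optimizer parameters. For GD, assume the hypotheses of Theorem 6(a) and fix any initialization and schedule. For Adam, fix almost any realization of the initialization and schedule of a generic run. Let $w_{k,\infty}$ be the limits from Section 3.1.*

*For each $\rho>0$, there are $T$ and $\delta_0>0$ such that the following holds with probability tending to $1$ as $n\to\infty$. For all $\epsilon\in[0,\delta_0]$ and $\zeta\ge0$, training on the empirical $\ell_\zeta$-risk of $n$ i.i.d. samples gives*

$$\max_k\|w_{k,t}/S_t-w_{k,\infty}\|_\infty\le\rho\quad\text{for all }t\ge T\text{ with }\zeta(1+S_t)\le\delta_0.$$

**Proof.** *Step 1: every neuron converges stably.* It remains to treat positive neurons under Adam. By Theorem 2, $s:=w_\infty\in\{\pm1\}^d$, and $w_t\ne0$ throughout the exact run.

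We first check that $\hat v_t>0$ entrywise in that run. The function $D$ is real-analytic on $\mathbb R^d\setminus\{0\}$ and not identically zero. So, by Proposition 1, the set $\mathcal Z$ on which some $\partial_jF$ vanishes is null. If $\beta_2>0$, it suffices that $w_0\notin\mathcal Z$. For signGD, $w_t-w_0$ takes finitely many values for each $t$, so almost surely $w_t\notin\mathcal Z$ for all $t$.

It follows that for each fixed $T$, the iterate $w_T$ is continuous, at the exact run, as a function of $\epsilon$ and the first $T$ gradient errors.

By Proposition 1, $s_j\partial_jF(s)>0$ for all $j$. For small $\rho$, there is therefore $b>0$ such that $s_j\partial_jF\ge b$ on the box $\mathcal B=\{w:\|w-s\|_\infty\le\rho\}$. By Lemma 1(ii), there are $T$ and $\delta$ such that, in every $\delta$-run and for $t\ge T$,

$$\theta_t\in\mathcal B\implies U_t\in\mathcal B.$$

Enlarge $T$ so that $\|\theta_T-s\|_\infty\le\rho/2$ in the exact run. Then shrink $\delta$ so that $\theta_T\in\mathcal B$ in every $\delta$-run. By (2) and convexity of $\mathcal B$, we have $\theta_t\in\mathcal B$ for all $t\ge T$.

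*Step 2: empirical training is a $\delta$-run.* Choose $T$ and $\delta$ that work for all $m$ neurons, and return to the original variables.

We use the uniform law of large numbers for VC classes [20, Sections 2.4 and 2.6]. For integrable $H$, it says that the empirical mean of $H(x,y)\mathbf 1[w^\top x\ge0]$ converges almost surely to its expectation, uniformly in $w$. Taking $H=yx_j$, we get

$$\Delta_n:=\sup_w\Big\|\frac1n\sum_iy_ix_i\mathbf 1[w^\top x_i\ge0]-\nabla F(w)\Big\|_\infty\to0.$$

Since $|\ell_\zeta'(z)-1|=|\tanh(\zeta z/2)|\le\zeta|z|/2$,

$$\|g_{k,t}-a_k\nabla F(w_{k,t})\|_\infty\le\Delta_n+\frac\zeta2\Big(\sum_l\|w_{l,t}\|_\infty\Big)\frac1n\sum_i\|x_i\|_1^2.$$

With probability tending to $1$, we have $\Delta_n\le\delta/2$ and $\frac1n\sum_i\|x_i\|_1^2\le2\mathbb E\|x\|_1^2$.

If all gradient errors before time $t$ are at most $\delta$, Lemma 1(i) gives $\|w_{l,t}\|_\infty\le\|w_{l,0}\|_\infty+KS_t$. The error at time $t$ is then at most $\delta/2+C_2\zeta(1+S_t)$, where $C_2$ does not depend on $n$, $t$ or $\zeta$.

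Take $\delta_0=\min(\delta,\delta/(2C_2))$. Since $S_t$ is increasing, induction shows that each neuron follows an initial segment of a $\delta$-run as long as $\zeta(1+S_t)\le\delta_0$. Step 1 completes the proof. $\square$

### A.3 Auxiliary Results

**Lemma 1.** *For either algorithm, the following hold.*

*(i) There are $K,c>0$ such that, for small $\delta$, every $\delta$-run has $\|U_t\|_\infty\le K$ and $aU_{t,1}\ge c$ for all $t$. Consequently, $\theta_{t+1}-\theta_t\to0$ stably, and eventually*

$$\theta_t\in\mathcal K:=\{w:aw_1\ge c/2,\ \|w\|_\infty\le K+1\}.$$

*(ii) For GD, $U_t-a\nabla F(\theta_t)\to0$ stably. For Adam and any $b,\rho>0$, eventually*

$$|\partial_jF(\theta_t)|\ge b\implies|U_{t,j}-\operatorname{sign}(a\,\partial_jF(\theta_t))|\le\rho.$$

*(iii) If $U_{t,j}$ converges, stably or in the exact run, then $\theta_{t,j}$ converges to the same limit in the same sense.*

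**Proof.** *(i)* Put $\Gamma=1+\sup_w\|\nabla F(w)\|_\infty$ and $c_0=\inf_w\partial_1F(w)$. By Proposition 1 and compactness of the sphere, $\Gamma<\infty$ and $c_0>0$. For $\delta\le\min(1,c_0/2)$,

$$\|g_t\|_\infty\le\Gamma,\qquad a\hat m_{t,1}\ge c_0/2,\qquad\hat v_{t,1}+\epsilon\le\Gamma^2+1.$$

This gives $c$ for both algorithms, and $K=\Gamma$ for GD. For signGD, take $K=1$. If $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives, entrywise,

$$|\hat m_t|\le\sum_i\beta_1^i|g_{t-i}|\le\left(\frac{\hat v_t}{(1-\beta_1^2/\beta_2)(1-\beta_2)}\right)^{1/2}.$$

The remaining claims of (i), and also (iii), follow from (2) and

$$\theta_t=\frac{w_0+\sum_{s<t}\eta_sU_s}{S_t},\qquad S_t\to\infty.$$

*(ii)* In an average with parameter $\beta$, the lags greater than $L$ have total weight at most $\beta^{L+1}$. For $t>L$, put

$$E_t=\delta+\max_{i\le L}\|\nabla F(\theta_{t-i})-\nabla F(\theta_t)\|_\infty.$$

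Then

$$\|\hat m_t-a\nabla F(\theta_t)\|_\infty\le E_t+2\Gamma\beta_1^{L+1},\qquad\|\hat v_t-(\nabla F(\theta_t))^2\|_\infty\le2\Gamma E_t+\Gamma^2\beta_2^{L+1}.$$

The gradient is uniformly continuous on $\mathcal K$. By (i), both bounds can be made arbitrarily small by choosing $L$ large, then $\delta$ small and $t$ large. Since $\epsilon\le\delta$, both claims follow. $\square$

**Lemma 2.** *For either algorithm and $a=-1$, we have $\theta_{t,j}\to0$ stably for every $j\ge2$.*

**Proof.** Suppose that eventually $h_j(\theta_t)\ge b$ for some $b>0$, and fix $\rho>0$. By Lemma 1(ii), there are $T$ and $\delta$ such that for $t\ge T$, in every $\delta$-run,

$$K\eta_t\le\rho S_t,\qquad\text{and}\qquad|w_{t,j}|\ge\rho S_t\implies U_{t,j}w_{t,j}<0.$$

Hence $|w_{t+1,j}|\le\max(|w_{t,j}|,2\rho S_t)$. By induction,

$$|w_{t,j}|\le\max(\|w_0\|_\infty+KS_T,\ 2\rho S_t).$$

So $\theta_{t,j}\to0$ stably.

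The supposition holds for $j=2$, by Proposition 1(ii) and compactness of $\mathcal K$. Therefore $\theta_t$ eventually lies in the compact set $\mathcal K\cap\{\sigma_y|w_2|\le\sigma_x|w_1|\}$. By Proposition 1(iii), the supposition then holds for every $j\ge3$. $\square$

**Lemma 3.** *Under the hypotheses of Theorem 6(a), $\partial_1F(w)/w_1>h_j(w)$ whenever $w_1>0$ and $j\ge2$.*

**Proof.** We have $\partial_1F/w_1=\sigma_x^2(pP+Q)/(4Nu_1)$ and $Q>\max(0,u_1D)$. Since $\sigma_x\ge\sigma_z$, this settles $j\ge3$.

For $j=2$, put $\nu=\mu_1^2/\mu_2^2=\kappa p^2/q^2$. Then

$$\frac{4Nu_1}{\sigma_y^2}\left(\frac{\partial_1F}{w_1}-h_2\right)=\frac{q^2}p(\nu P-AI)+(\kappa Q-u_1D).$$

The last term is positive because $\kappa\ge1$. It suffices to show that $AI\le P$ always, and that $AI\le P/2$ when $q\le3$. By evenness and continuity, assume $B>0$, so that

$$AI=\tfrac AB\big(\Phi(A+B)-\Phi(A-B)\big).$$

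*Case $A\ge B$.* The function $\Phi_0=\Phi-\frac12$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $(A-B)\Phi_0(A+B)\le(A+B)\Phi_0(A-B)$. Rearranging gives $AI\le P-1\le P/2$.

*Case $A<B$.* Put $z=B-A\in(0,B)$. Using $\Phi(A+B)\le1$,

$$\frac{AI}P\le\left(1-\frac zB\right)\frac{\Phi(z)}{2-\Phi(z)}\le1.$$

If $q\le3$, then $B\le3$, and the middle expression is at most $\frac12$ provided $(9-2z)\Phi(z)\le6$. We have $\Phi(1)-\phi(1)<0.6$ and $\phi(1)<\frac14$. So the tangent to $\Phi$ at $1$ gives $\Phi(z)\le0.6+z/4$ for $z\ge0$. Finally,

$$(9-2z)(0.6+z/4)=5.95125-\tfrac12(z-1.05)^2<6.\qquad\square$$

## B Discussion

Our results have three limitations.

First, consider a deterministic schedule with momentum and $d>2$. For $\kappa\ge1$, we prove that each normalized noise coordinate of a positive neuron converges to $-1$, $0$ or $1$. We do not prove that $0$ occurs only on a null set of initializations. Theorem 4 therefore applies to Adam with momentum under an arbitrarily small jitter, and to signGD without it. For $\kappa<1$, we do not determine these noise coordinates. Neither issue affects the signal coordinates, the negative neurons or the case $d=2$.

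Second, Theorem 5 is qualitative. Its constants depend on the initialization and the dimension, and it covers the logistic loss only while the outputs are small. At larger output scales, the logistic loss reweights the examples and may reduce the noise weights behind Theorem 4.

Third, as in [1], the outer layer is fixed and the signal is aligned with the coordinate axes. The alignment matters because Adam is not rotation invariant.
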